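\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\be}{\mathbf{e}}

\title{Iterative processes of order $2$ without knowing the norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton--Kantorovich test for a system of $n\ge2$ equations may fail in one
norm and succeed in another. Suppose that a $C^2$ system passes the test, with a
fixed margin, in a norm about which nothing is known. Let $H\ge1$ bound its
Kantorovich constant in the Euclidean norm, on the same region. We prove a
Euclidean error bound, for Newton's method and for Ulm's inverse-free process, in
which the unknown norm does not appear. The Euclidean Kantorovich constant falls
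below $1/4$ after $n+\log_2\ln(2nH)+O(1)$ steps. If the constant in the unknown
norm is at most $1/4$ and $H\ge\max\{n,36\}$, then in the worst case both
processes need at most $16$ evaluations more than the best deterministic method.
For quadratic systems, we show that a norm within a fixed factor $1+\varepsilon$
of any attainable threshold can be found in polynomially many exact arithmetic
operations, while exact attainability is undecidable.
\end{abstract}

\section{Introduction}

A convergence theorem of Kantorovich type can be applied to a system of equations
only after a norm has been chosen. The iterates do not depend on this choice, but
the verdict of the theorem does.

The paper of Kogan, Sapir, Sapir, Sapir and Sapir \cite{KS} shows the difficulty
well. It proves such a theorem for a process of order $2$ that inverts the
derivative only once. In its numerical example the conditions fail in the maximum
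norm and hold in the Euclidean norm. Its authors observe that verifying the
conditions can be harder than iterating, and advise making a few steps before the
test is applied.

This raises three questions. If the test succeeds in some norm which the user has
not guessed, what follows in the norm that the user cares about? How many steps
make up for a wrong guess? Can a good norm be computed?

The equivalence of norms on $\R^n$ does not answer the first two questions,
because it gives no control of the equivalence constants. We show that, when the
test holds with a margin, a good norm can always be replaced by an almost equally
good one with explicit equivalence constants. It follows that the best choice of
norm is worth at most about $n$ iterations, and we prove that on some systems
every deterministic method has to spend them. For quadratic systems we answer the
third question too: the norm is computed by the inverse-free process itself.

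\subsection{General Setup}

Let $n\ge2$, let $\Omega\subset\R^n$ be open, and let $P:\Omega\to\R^n$ be of
class $C^2$. We solve $P(x)=0$ from a point $x_0$ at which $P'(x_0)$ is
invertible, by
\[
x_{k+1}=x_k-U_kP(x_k),\qquad U_0=[P'(x_0)]^{-1}.
\]
Newton's method and the inverse-free process are given, respectively, by
\begin{align}
U_{k+1}&=[P'(x_{k+1})]^{-1},\tag{N}\\
U_{k+1}&=[2I-U_kP'(x_{k+1})]U_k.\tag{U}
\end{align}
Neither sequence $(x_k)$ changes when $P$ is multiplied by a constant invertible
matrix. We therefore work with
\[
F=[P'(x_0)]^{-1}P,\qquad F'(x_0)=I.
\]
The Euclidean norm is written $|\cdot|$, and other norms $\norm{\cdot}$. The same
symbols denote the induced norms of $r$-linear maps $(\R^n)^r\to\R^n$. A vector
counts as a $0$-linear map.

\subsection{Structure of the Paper}

Section~\ref{sec:prev} recalls earlier work. Section~\ref{sec:main} states the
results and explains the main idea. Two examples are given in
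Section~\ref{sec:num}, and conclusions in Section~\ref{sec:sum}. The appendix
contains the complete proofs.

\section{Previous Results}\label{sec:prev}

\subsection{Iterative Methods in a Given Norm}

The semilocal theory of Newton's method is due to Kantorovich \cite{Kan}. Gragg
and Tapia \cite{GT} found optimal error bounds, and Deuflhard and Heindl \cite{DH}
gave the affine invariant form, which removes the dependence on the norm of the
image space. Process (U) goes back to Ulm \cite{Ulm}; according to \cite{KS}, it
was also proposed by Kogan in 1974. Its convergence was studied in
\cite{Hald,GW,KS}. All these results measure the error in the norm in which the
hypotheses are made.

\subsection{The Newton--Kantorovich Theorem}\label{sec:NK}

Suppose that for a norm $\norm{\cdot}$ and numbers $\eta,K>0$:
\begin{enumerate}
\item $\norm{F(x_0)}\le\eta$ and $h=K\eta\le1/2$.
\item $\norm{F''(x)}\le K$ on the ball
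\begin{equation}\label{G}
G=\Bigl\{x:\ \norm{x-x_0}\le\frac{1-\sqrt{1-2h}}{K}\Bigr\}\subset\Omega .
\end{equation}
\end{enumerate}
Then $F$ has a zero $x^*\in G$, and Newton's method converges to it
\cite{Kan,DH}. The radius of $G$ is at most $2\eta$. We call $h$ the
\emph{Kantorovich constant}. The hypotheses of \cite[Theorem 1]{KS} imply these
conditions with $h<0.478$.

\subsection{The Choice of a Norm}

For a bounded family of matrices, the infimum over all norms of the largest
operator norm is the joint spectral radius \cite{RS}. Bochi \cite{Bo} obtained
uniform inequalities for it by exploiting gaps between the singular values of a
change of basis; see also Breuillard \cite{Br}. Epperlein and Wirth \cite{EW}
conjectured uniform growth and continuity estimates. Our Theorem~\ref{th:norm}
develops the idea of using gaps, but for multilinear maps and with a loss of only
$1+\varepsilon$. Its linear programming step is a Hoffman bound \cite{Ho}. A
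related truncation of scaling exponents occurs in the work of Straszak and Vishnoi
\cite{SV} on maximum entropy.

Blondel and Nesterov \cite{BN} approximate the joint spectral radius by tensor
powers, a device that we borrow in Theorem~\ref{th:quad}(a). Boundedness of all
products of two rational matrices is undecidable \cite{BT}. Rosenfeld \cite{Ro}
and Bui \cite{Bui} transferred undecidability to the growth rate of a bilinear
map, and Theorem~\ref{th:quad}(b) is a simple reduction of the same kind.

For polynomial fixed-point systems with nonnegative coefficients, the number of
Newton steps has been bounded in terms of the dimension and the size of the data
\cite{EKL,SEY}. Chains of repeated squarings serve there as difficult examples,
and we use one as well. Our upper bounds require neither monotonicity nor
polynomial structure.

\section{Main Results}\label{sec:main}

\subsection{Convergence When the Norm Is Unknown}

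\subsubsection{Sufficient Conditions and Error Bounds}

\begin{theorem}\label{th:main}
Let $0<\delta\le1/2$, and assume that:
\begin{itemize}
\item[$1^\circ$] In some norm, the conditions of Subsection~\ref{sec:NK} hold
with $h\le(1-\delta)/2$.
\item[$2^\circ$] $|F(x_0)|\le\beta$, and $|F''(x)|\le\omega$ on the corresponding
ball $G$, where $H=\beta\omega\ge1$.
\end{itemize}
Put $\Lambda=2^n\ln(2nH/\delta)$. Then each of the processes {\rm(N)} and {\rm(U)}
is well defined and converges to a zero $x^*\in G$. For all $k\ge0$,
\begin{align}
|x_k-x^*|&\le\beta\exp\bigl(9\Lambda-\delta\,2^{k-1}\bigr),\label{err}\\
h_k:=B_k^2\eta_k\omega&\le\exp\bigl(42\Lambda-\delta\,2^{k-1}\bigr),\label{test}
\end{align}
where $B_k=\max\{1,|F'(x_k)^{-1}|\}$ and $\eta_k=|F(x_k)|$. In particular,
$h_k<1/4$ whenever
\begin{equation}\label{k0}
k\ \ge\ n+\log_2\ln\frac{2nH}{\delta}+\log_2\frac1\delta+7 .
\end{equation}
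If, moreover, $F$ is defined and $|F''|\le\omega$ within Euclidean distance
$1/\omega$ of $G$, then for these $k$ the Newton--Kantorovich theorem applies at
$x_k$ in the Euclidean norm.
\end{theorem}

Condition $2^\circ$ requires no smallness: $H$ may be arbitrarily large. The norm
of $1^\circ$ is used neither by the processes nor in the estimates.

\subsubsection{Sketch of the Proof}

The proof rests on the following fact about norms.

\begin{theorem}\label{th:norm}
Let $d\ge2$ be an integer, $L\ge1$ and $0<\varepsilon\le1$. Let $\mathcal A$ be
any family of multilinear maps on $\R^n$, each with at most $d$ arguments, such
that:
\begin{itemize}
\item[$1^\circ$] For some norm, $\norm{A}\le1$ for all $A\in\mathcal A$.
\item[$2^\circ$] $|A|\le L$ for all $A\in\mathcal A$.
\end{itemize}
Then there is a norm $\norm{\cdot}'$ with $\norm{A}'\le1+\varepsilon$ for all
$A\in\mathcal A$, and
\[
D^{-1}|v|\le\norm{v}'\le D|v|\quad(v\in\R^n),\qquad
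D=\bigl(2n^{2d}L/\varepsilon\bigr)^{2d^{\,n}}.
\]
\end{theorem}

We use the axes of the John ellipsoid of the unknown unit ball as coordinates. A
coefficient of $A$ which sends short axes to a much longer one is negligible, by
$2^\circ$. So the lengths of the axes may be changed, as long as every scaled
coefficient that grows remains negligible. This requirement is a system of linear
inequalities for the logarithms of the lengths, and it has a solution of size
about $d^n\ln(2n^{2d}L/\varepsilon)$.

Stretching the ellipsoid itself would lose a power of $n$, which would destroy the
Kantorovich condition. We stretch instead the sections of the original ball by a
flag of subspaces, and take their convex hull. This loses nothing beyond the
negligible coefficients.

Theorem~\ref{th:main} follows by applying Theorem~\ref{th:norm} to suitable
multiples of $F(x_0)$ and of all the maps $F''(x)$, $x\in G$. The old norm keeps
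the iterates in $G$, and the new norm estimates their errors.

The construction also has a consequence for the joint spectral radius $\rho$. It
gives the real case of Conjectures L1 and L3 of \cite{EW}. We record it as a
by-product, with no claim of priority.

\begin{corollary}\label{cor}
There is a constant $C_n$ with the following property. Let $\mathcal S,\mathcal S'$
be nonempty compact sets of real $n\times n$ matrices of Euclidean norm at most
$L$, at Hausdorff distance $\theta$. Then
$|\rho(\mathcal S)-\rho(\mathcal S')|\le C_nL^{1-1/n}\theta^{1/n}$. If
$\rho(\mathcal S)=1$, every product of $k\ge1$ matrices from $\mathcal S$ has
Euclidean norm at most $C_n(Lk)^{n-1}$.
\end{corollary}

\subsection{Optimality among Deterministic Methods}

Let $\mathcal K(n,H)$ be the class of $C^\infty$ maps $F:\R^n\to\R^n$ such that:
\begin{itemize}
\item[$1^\circ$] $F'(0)=I$, and in some norm the conditions of
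Subsection~\ref{sec:NK} hold at $x_0=0$ with $h\le1/4$.
\item[$2^\circ$] $|F(0)|\le1$, and $|F''|\le H$ everywhere.
\end{itemize}
A deterministic method with $k$ evaluations chooses $k$ points adaptively. At each
it receives the values of $F$ and of all its derivatives. It then returns a point
$\hat x$. Let $N(n,H,\varepsilon)$ be the least $k$ for which some method
guarantees $|\hat x-x^*|\le\varepsilon$ on the whole class.

\begin{theorem}\label{th:opt}
For $n\ge2$, $H\ge36$ and $0<\varepsilon\le1$,
\[
\log_2\Bigl(2^n\ln H+\ln\frac1\varepsilon\Bigr)-7\ \le\ N(n,H,\varepsilon)\ \le\
\log_2\Bigl(2^n\ln(nH)+\ln\frac1\varepsilon\Bigr)+8 .
\]
Both {\rm(N)} and {\rm(U)} achieve the upper bound. If $H\ge n$, the two bounds
differ by at most $16$.

Furthermore, for either process and each $k<n+\log_2\ln H-7$, there is
$F\in\mathcal K(n,H)$ with $h_k>1/2$, where $h_k$ is computed with $\omega=H$.
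\end{theorem}

Thus for $\delta=1/2$ and $H\ge\max\{n,36\}$, the number of steps in \eqref{k0} is
exact up to an absolute additive constant.

\subsection{Quadratic Systems of Equations}

Let $F(x)=x-b-Q(x,x)$ and $x_0=0$, where $Q$ is a symmetric bilinear map. The best
value of the Kantorovich constant in a given norm is $h=2\norm{b}\norm{Q}$.

\begin{theorem}\label{th:quad}
Let $\bar h>0$.
\begin{itemize}
\item[\rm(a)] Let $0<\varepsilon\le1$ and $L\ge\max\{16,|Q|,2|b|/\bar h\}$ be
given. In $n^{O(1/\varepsilon)}\ln\ln L$ exact arithmetic operations and
comparisons, one can either find a norm with $h\le(1+\varepsilon)\bar h$, or
establish that no norm has $h\le\bar h$. The norm is specified by an explicit
formula for its dual.
\item[\rm(b)] For rational $\bar h$, no algorithm decides from $n$ and rational
$b,Q$ whether some norm has $h\le\bar h$.
\end{itemize}
\end{theorem}

The algorithm of (a) is process (U), applied to an auxiliary quadratic equation
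for a tensor. Because (U) performs no inversion, its iterates remain sums of even
tensor powers whether or not it converges. This is what allows us to read off a
norm from its output.

\section{Numerical Results}\label{sec:num}

Consider, with $x=(y_1,y_2)$ and $x_0=0$, the system
\[
y_1-1-\tfrac18y_1^2=0,\qquad y_2-100\,y_1^2=0 .
\]
In the norm $\max\{|y_1|,|y_2|/800\}$ we have $\eta=1$ and $K=h=1/4$. In the
Euclidean norm we take $\beta=1$ and $\omega=201$. Process (U) gives the following
rounded values.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$k$ & $y_1$ & $\eta_k$ & $h_k$\\ \hline
0 & $0$ & $1$ & $2.0\cdot10^{2}$\\
1 & $1$ & $1.0\cdot10^{2}$ & $1.4\cdot10^{9}$\\
2 & $1.15625000$ & $8.7$ & $1.8\cdot10^{8}$\\
3 & $1.17134219$ & $1.3\cdot10^{-1}$ & $2.9\cdot10^{6}$\\
4 & $1.17157279$ & $4.6\cdot10^{-5}$ & $1.0\cdot10^{3}$\\
5 & $1.17157288$ & $7.7\cdot10^{-12}$ & $1.7\cdot10^{-4}$\\ \hline
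\end{tabular}
\end{center}
Both Euclidean quantities grow at first, and the test is passed at $k=5$. Formula
\eqref{k0} guarantees $h_k<1/4$ from $k=13$ on, for every system with $n=2$,
$H=201$ and $\delta=1/2$.

The second example shows that the margin $\delta$ cannot be dropped. For
$0<\tau<1$ take
\[
y_1-1-\tfrac14y_1^2=0,\qquad y_2-1-\tfrac14(2y_1y_2-\tau y_2^2)=0 .
\]
The variable $y=y_1-\tau y_2$ satisfies $y=1-\tau+y^2/4$. Hence $h=1/2$ in the
norm $\max\{|y_1|,|y|\}$, and the solutions have $|y_2|=2/\sqrt\tau$. As
$\tau\to0$, the constants $\beta$ and $H$ stay bounded. So does each iterate of
(U), being a polynomial in $\tau$. Therefore at $h=1/2$ its error has no bound in
terms of $n,\beta,H,k$ alone.

\section{Summary}\label{sec:sum}

\begin{enumerate}
\item The advice of \cite{KS} to iterate before testing now has a guarantee. Under
the conditions of Theorem~\ref{th:main}, a single Euclidean test at step
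\eqref{k0} replaces the search through all norms at step $0$.
\item On the class $\mathcal K(n,H)$ with $H\ge\max\{n,36\}$, no deterministic
method improves the worst-case count of the inverse-free process by more than $16$
evaluations, even with inversions and higher derivatives.
\item For quadratic systems, the existence of a suitable norm is undecidable at an
exact threshold, and tractable with a fixed tolerance.
\item All counts assume exact arithmetic, and we make no claim about bit
complexity. For $36\le H<n$, Theorem~\ref{th:opt} leaves an additive gap of order
at most $\ln\ln n$.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{BN} V. Blondel, Yu. Nesterov, Computationally efficient approximations of
the joint spectral radius, SIAM J. Matrix Anal. Appl. 27 (2005) 256--272.
\bibitem{BT} V. Blondel, J. Tsitsiklis, The boundedness of all products of a pair
of matrices is undecidable, Systems Control Lett. 41 (2000) 135--140.
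\bibitem{Bo} J. Bochi, Inequalities for numerical invariants of sets of matrices,
Linear Algebra Appl. 368 (2003) 71--81.
\bibitem{BWW} R. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for
root-finding, Numer. Math. 20 (1973) 327--341.
\bibitem{Br} E. Breuillard, On the joint spectral radius, arXiv:2103.09089.
\bibitem{Bui} V. Bui, Growth of bilinear maps III: Decidability, arXiv:2201.09850.
\bibitem{DH} P. Deuflhard, G. Heindl, Affine invariant convergence theorems for
Newton's method and extensions to related methods, SIAM J. Numer. Anal. 16 (1979)
1--10.
\bibitem{EW} J. Epperlein, F. Wirth, The joint spectral radius is pointwise
H\"older continuous, arXiv:2311.18633.
\bibitem{EKL} J. Esparza, S. Kiefer, M. Luttenberger, Computing the least fixed
point of positive polynomial systems, SIAM J. Comput. 39 (2010) 2282--2335.
\bibitem{GW} A. Galperin, Z. Waksman, Ulm's method under regular smoothness,
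Numer. Funct. Anal. Optim. 19 (1998) 285--307.
\bibitem{GT} W. Gragg, R. Tapia, Optimal error bounds for the Newton--Kantorovich
theorem, SIAM J. Numer. Anal. 11 (1974) 10--13.
\bibitem{Hald} O. Hald, On a Newton--Moser type method, Numer. Math. 23 (1975)
411--426.
\bibitem{Ho} A. Hoffman, On approximate solutions of systems of linear
inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263--265.
\bibitem{John} F. John, Extremum problems with inequalities as subsidiary
conditions, in: Courant Anniversary Volume, Interscience, 1948, 187--204.
\bibitem{Kan} L. V. Kantorovich, Functional analysis and applied mathematics,
Uspekhi Mat. Nauk 3:6 (1948) 89--185.
\bibitem{KS} T. Kogan, Ariel Sapir, L. Sapir, E. Sapir, Amir Sapir, Iterative
process of order 2 without inverting the derivative, arXiv:2105.05740.
\bibitem{Ro} M. Rosenfeld, It is undecidable whether the growth rate of a given
bilinear system is 1, Linear Algebra Appl. 651 (2022) 131--143.
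\bibitem{RS} G.-C. Rota, G. Strang, A note on the joint spectral radius, Indag.
Math. 22 (1960) 379--381.
\bibitem{Sch} A. Schinzel, An inequality for determinants with real entries,
Colloq. Math. 38 (1978) 319--321.
\bibitem{SEY} A. Stewart, K. Etessami, M. Yannakakis, Upper bounds for Newton's
method on monotone polynomial systems, and P-time model checking of probabilistic
one-counter automata, J. ACM 62 (2015), Art. 30.
\bibitem{SV} D. Straszak, N. Vishnoi, Maximum entropy distributions: bit
complexity and stability, Proc. COLT 2019.
\bibitem{Ulm} S. Ulm, On iterative methods with successive approximation of the
inverse operator, Izv. Akad. Nauk Est. SSR 16 (1967) 403--411.
\end{thebibliography}

\section{Appendix}

\subsection{Estimates in a Fixed Norm}

The first lemma is the usual majorant argument, with the recurrences used for (U)
in \cite{KS}. We prove it because we also need alternative (ii).

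\begin{lemma}\label{lem:maj}
Let $F$ be $C^2$ near a closed convex set $G\ni x_0$ of a finite-dimensional
normed space. Let $F'(x_0)=I$, $\norm{F(x_0)}\le\eta$, $\norm{F''}\le K$ on $G$,
and $0<h=K\eta<1/2$. Consider {\rm(N)} or {\rm(U)}, and assume that either
\begin{itemize}
\item[\rm(i)] $G$ contains the ball in \eqref{G}, or
\item[\rm(ii)] all the iterates exist and lie in $G$.
\end{itemize}
Then the iterates exist, lie in $G$ and converge to a zero $x^*$, and
\[
\max\{\norm{x_k-x^*},\norm{F(x_k)}\}\le\frac{(2h)^{2^k}}{K},\qquad
\norm{F'(x_k)^{-1}}\le\frac1{\sqrt{1-2h}} .
\]
\end{lemma}

\begin{proof}
Multiplying the norm by $K$, we may assume $K=1$ and $\eta=h$. Put
\[
R_k=-F(x_k),\quad S_k=U_kR_k,\quad E_k=I-F'(x_k)U_k,\quad
\Delta_k=I-F'(x_{k+1})U_k .
\]
Then $U_0=I$, $E_0=0$, and
\begin{equation}\label{rec}
\begin{aligned}
R_{k+1}&=E_kR_k-\bigl[F(x_{k+1})-F(x_k)-F'(x_k)S_k\bigr],\\
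\Delta_k&=E_k-\bigl[F'(x_{k+1})-F'(x_k)\bigr]U_k,\\
U_{k+1}&=U_k(I+\Delta_k),\qquad E_{k+1}=\Delta_k^2\qquad\text{for (U)},\\
U_{k+1}&=U_k(I-\Delta_k)^{-1},\quad E_{k+1}=0\qquad\ \ \text{for (N)}.
\end{aligned}
\end{equation}
For $0<h\le1/2$, apply the same process to $\varphi(t)=t-h-t^2/2$ from $t_0=0$.
Write $t_k,r_k,s_k,u_k,\nu_k,q_k$ for the counterparts of
$x_k,R_k,S_k,U_k,E_k,\Delta_k$. Then $r_0=h$ and
\[
s_k=u_kr_k,\qquad r_{k+1}=\nu_kr_k+\tfrac12s_k^2,\qquad q_k=\nu_k+s_ku_k .
\]
Let $t^*=1-\sqrt{1-2h}$. We claim that $t_k<t^*$, $r_k>0$, $u_k\ge1$ and
$\nu_k\ge0$ for all $k$. If this holds for $k$, then for $0<s\le s_k$,
\[
\varphi(t_k+s)<-r_k+(1-t_k)s_k=-\nu_kr_k\le0 .
\]
Hence $t_{k+1}<t^*\le1$ and $0\le q_k=1-(1-t_{k+1})u_k<1$, and the claim follows
for $k+1$. Since $r_k\le s_k\to0$, the sequence $t_k$ increases to $t^*$.

Mark by a bar the quantities belonging to $h=1/2$. By induction from the
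recurrences, $u_k\le\bar u_k$, and each of $r_k,s_k,\nu_k,q_k$ is at most
$(2h)^{2^k}$ times its barred value. Thus
\[
r_k\le t^*-t_k=\sum_{j\ge k}s_j\le(2h)^{2^k}\sum_{j\ge0}\bar s_j=(2h)^{2^k}.
\]

Finally, \eqref{rec} and Taylor's formula show by induction that the norms of
$x_k-x_0$, $R_k$, $S_k$, $U_k$, $E_k$, $\Delta_k$ are at most
$t_k,r_k,s_k,u_k,\nu_k,q_k$. The inductive step needs $[x_k,x_{k+1}]\subset G$,
which holds under either alternative. The inverse in (N) exists because $q_k<1$.
So $(x_k)$ converges to a zero, with $\norm{x_k-x^*}\le t^*-t_k$. The last estimate
follows from $\norm{I-F'(x_k)}\le t^*$.
\end{proof}

\subsection{Proof of Theorem \ref{th:norm}}

For a tuple of indices $\alpha=(i_1,\dots,i_r;j)$, with $0\le r\le d$, put
\[
\ell_\alpha(z)=z_{i_1}+\dots+z_{i_r}-z_j,\qquad z\in\R^n .
\]

\begin{lemma}\label{lem:lp}
Let $T>0$ and $c_\alpha\ge-T$ for all $\alpha$. If the system
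$\ell_\alpha(z)\le c_\alpha$ is solvable, it has a solution with
$|z|_\infty\le(d^n+1)T$.
\end{lemma}

\begin{proof}
By linear programming duality, the least value of $|z|_\infty$ is
\[
\mu=\max\Bigl\{-\sum c_\alpha y_\alpha:\ y\ge0,\
\Bigl|\sum y_\alpha\ell_\alpha\Bigr|_1\le1\Bigr\}.
\]
Take a maximizer, keep $\sum y_\alpha\ell_\alpha$ fixed, and pass to a basic
optimal solution. We may thus assume that the forms $\ell_\alpha$ with
$y_\alpha>0$ are linearly independent. Let there be $m\le n$ of them. If
$\ell_\alpha(\zeta)=1$ for these forms, then
\[
\mu\le T\sum y_\alpha=T\sum y_\alpha\ell_\alpha(\zeta)\le T|\zeta|_\infty .
\]
It remains to find such a $\zeta$ with $|\zeta|_\infty\le d^n+1$.

Write $\zeta=(1,\dots,1)+\zeta'$. The equations become $\ell_\alpha(\zeta')=2-r$,
where $r$ is the number of arguments in $\alpha$. Choose a nonsingular $m\times m$
submatrix, set the other unknowns to zero, and use Cramer's rule. The denominator
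is a nonzero integer.

In each row of a numerator, the positive entries sum to at most
$\max\{r,2\}\le d$, and the moduli of the negative entries sum to at most
$\max\{1,r-1\}\le d$. Such an integer row is a sum of $d$ rows, each having at most
one entry $1$, at most one entry $-1$, and zeros elsewhere. A matrix with rows of
this last kind is totally unimodular. Expanding by rows, we see that the numerator
has modulus at most $d^m$ (a case of Schinzel's inequality \cite{Sch}). Hence
$|\zeta'|_\infty\le d^n$.
\end{proof}

We turn to the theorem.

\medskip\noindent\emph{New lengths for the axes.}
Let $\mathcal B$ be the unit ball of $\norm{\cdot}$. By John's theorem \cite{John}
there is a centred ellipsoid with
$\mathcal E\subset\mathcal B\subset\sqrt n\,\mathcal E$. Choose a Euclidean
orthonormal basis $\be_1,\dots,\be_n$ along its axes, and let $e^{a_i}$ be the
semi-axes. For $c\in\R^n$ put $|v|_c^2=\sum e^{-2c_i}v_i^2$. Then
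\begin{equation}\label{old}
e^{a_i}\be_i\in\mathcal B,\qquad |v|_a\le\sqrt n\quad(v\in\mathcal B).
\end{equation}
Let $T=\ln(2n^{2d}L/\varepsilon)$. The system
\begin{equation}\label{sys}
\ell_\alpha(z)\le\max\{\ell_\alpha(a),-T\}\qquad\text{for all }\alpha
\end{equation}
has the solution $z=a$. By Lemma~\ref{lem:lp} it has a solution with
$|z|_\infty\le(d^n+1)T$. Fix one, and put $w=z-a$.

\medskip\noindent\emph{The new ball.}
For $s\in\R$ let $V_s=\operatorname{span}\{\be_i:w_i\ge s\}$, and define
\[
\mathcal B'=\operatorname{conv}\bigcup_{s\in\R}e^s(\mathcal B\cap V_s).
\]
The values $s=w_1,\dots,w_n$ already give the whole union, so $\mathcal B'$ is
compact, convex and symmetric. If $v\in V_s$, then $|e^sv|_z\le|v|_a$. Also
$e^{a_i}\be_i\in\mathcal B\cap V_{w_i}$. Consequently
\begin{equation}\label{new}
e^{z_i}\be_i\in\mathcal B',\qquad |v|_z\le\sqrt n\quad(v\in\mathcal B').
\end{equation}
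So $\mathcal B'$ is the unit ball of a norm, and
\begin{equation}\label{equiv}
n^{-1/2}|v|_z\le\norm{v}'\le n^{1/2}|v|_z .
\end{equation}
Since $\sqrt n\,e^{|z|_\infty}\le e^{(d^n+2)T}\le e^{2d^nT}=D$, this norm has the
required equivalence constants.

\medskip\noindent\emph{The negligible part of a map.}
Let $A\in\mathcal A$ be $r$-linear. Its coefficients
$A_\alpha=\langle A(\be_{i_1},\dots,\be_{i_r}),\be_j\rangle$ have modulus at most
$L$. Write $A=A_1+A_2$, where $A_1$ keeps the coefficients with
$\ell_\alpha(w)\le0$, and $A_2$ those with $\ell_\alpha(w)>0$. For the latter,
\eqref{sys} forces
\[
\ell_\alpha(a)<\ell_\alpha(z)\le-T .
\]
By \eqref{old}, the map with the single coefficient $A_\alpha$ has old norm at most
$Ln^{r/2}e^{\ell_\alpha(a)}$. By \eqref{new}, it has new norm at most
$Ln^{r/2}e^{\ell_\alpha(z)}$. There are $n^{r+1}$ coefficients, and
$3r/2+1\le2d$. Therefore
\[
\max\{\norm{A_2},\norm{A_2}'\}\le Ln^{2d}e^{-T}=\varepsilon/2 .
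\]
In particular, $\norm{A_1}\le1+\varepsilon/2$.

\medskip\noindent\emph{The remaining part.}
Every nonzero coefficient of $A_1$ has $w_j\ge w_{i_1}+\dots+w_{i_r}$. Hence $A_1$
maps $V_{s_1}\times\dots\times V_{s_r}$ into $V_s$, where $s=s_1+\dots+s_r$. For
$r=0$ this says that $A_1\in V_0$. If $v^{(i)}\in\mathcal B\cap V_{s_i}$, then
\[
A_1\bigl(e^{s_1}v^{(1)},\dots,e^{s_r}v^{(r)}\bigr)\in
(1+\varepsilon/2)\,e^s(\mathcal B\cap V_s)\subset(1+\varepsilon/2)\,\mathcal B'.
\]
By multilinearity the inclusion in $(1+\varepsilon/2)\mathcal B'$ extends to all
arguments in $\mathcal B'$. Thus $\norm{A_1}'\le1+\varepsilon/2$, and
$\norm{A}'\le1+\varepsilon$. \qed

\subsection{Proof of Theorem \ref{th:main}}

Replacing $F$ by $x\mapsto F(x_0+\beta x)/\beta$, we may assume $\beta=1$ and
$\omega=H$. This does not change $h_k$. Rescale the norm of $1^\circ$ so that
$\eta=1$. Then $\norm{F''}\le\kappa$ on $G$, where $\kappa=(1-\delta)/2\ge1/4$. By
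Lemma~\ref{lem:maj}(i), the iterates exist, stay in $G$ and converge to a zero
$x^*$.

Apply Theorem~\ref{th:norm} to
\[
\mathcal A=\{F(x_0)\}\cup\{F''(x)/\kappa:\ x\in G\},\qquad d=2,\quad L=4H,\quad
\varepsilon=\delta/4 .
\]
Since $32n^4H/\delta\le(2nH/\delta)^4$, we have $D\le e^{8\Lambda}$. In the new
norm we may take $\eta'=1+\varepsilon$ and $K'=(1+\varepsilon)\kappa\ge1/4$ on the
same set $G$. Then $h'=K'\eta'$ satisfies
\[
2h'=(1+\delta/4)^2(1-\delta)\le e^{-\delta/2}\le1-\delta/4 .
\]
Use Lemma~\ref{lem:maj}(ii) in the new norm and return to the Euclidean norm. This
gives
\[
\max\{|x_k-x^*|,\eta_k\}\le4D\exp(-\delta2^{k-1}),\qquad B_k^2\le4D^4/\delta .
\]
As $4\le e^{\Lambda}$ and $16H/\delta\le e^{2\Lambda}$, estimates \eqref{err} and
\eqref{test} follow.

Condition \eqref{k0} says that $\delta2^{k-1}\ge64\Lambda$, and then
$h_k\le e^{-22\Lambda}<1/4$. If $x_k$ is not already a zero, the Euclidean
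Newton--Kantorovich theorem at $x_k$ may be used with the constants $B_k\eta_k$ and
$B_k\omega$. Its ball has centre in $G$ and radius at most
$2B_k\eta_k\le2h_k/\omega<1/\omega$. If $x_k$ is a zero, any sufficiently small
positive number replaces $\eta_k$. This proves the last assertion. \qed

\subsection{Proof of Theorem \ref{th:opt}}

\emph{Upper bound.} The point $x_k$ requires $k$ evaluations. With $\delta=1/2$ we
have $\Lambda\le2^{n+1}\ln(nH)$. By \eqref{err}, the error is at most
$\varepsilon$ once
\[
2^k\ge72\cdot2^n\ln(nH)+4\ln(1/\varepsilon).
\]
Rounding $k$ up gives the upper bound. If $H\ge n$, then $\ln(nH)\le2\ln H$, so the
two bounds differ by at most $16$.

\medskip\noindent\emph{A family of scalar functions.} We use a standard adversary
argument, in the spirit of \cite{BWW}. Fix $\psi\in C^\infty(\R)$ with compact
support in $(-1,1)$, equal to $1$ on $[-1/2,1/2]$, and with $|\psi''|\le32$. It is
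obtained by smoothing piecewise quadratic transitions of length $2/5$. Put
\[
\lambda_j=2^{7-8\cdot2^j},\qquad\text{so that}\quad\lambda_0=\tfrac12,\quad
\lambda_{j+1}=\lambda_j^2/128 .
\]
Let $f_0(t)=t-1$ and $\xi_0=1$. Given signs $\sigma_j=\pm1$, define
\[
f_{j+1}(t)=f_j(t)-\sigma_j\lambda_{j+1}\,
\psi\Bigl(\frac{t-\xi_j}{\lambda_j}\Bigr),\qquad
\xi_{j+1}=\xi_j+\sigma_j\lambda_{j+1},
\]
and let $I_j=(\xi_j-\lambda_j,\xi_j+\lambda_j)$. The interval $I_{j+1}$ lies in the
middle half of $I_j$, so by induction $f_j(t)=t-\xi_j$ on $I_j$. Each new term is
thus supported where $f_j''=0$, and $|f_j''|\le1/4$ for all $j$. Outside
$I_0=(1/2,3/2)$ we have $f_j(t)=t-1$. Hence $f_j'\ge3/4$, and $\xi_j>1/2$ is the
only zero of $f_j$.

\medskip\noindent\emph{The systems.} For any such $f$, and $\gamma=H/3$, put
\[
F_f(y)=\bigl(f(y_1),\ y_2-\gamma y_1^2,\ \dots,\ y_n-\gamma y_{n-1}^2\bigr).
\]
Then $F_f(0)=-\be_1$, $F_f'(0)=I$ and $|F_f''|^2\le1/16+4\gamma^2\le H^2$. Take the
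norm $\max_i|y_i|/g_i$, where $g_1=1$ and $g_{i+1}=8\gamma g_i^2$. In it we may take
$\eta=1$ and $K=1/4$. So $F_f\in\mathcal K(n,H)$. If $\xi$ is the zero of $f$, then
the unique zero of $F_f$ has last coordinate $\gamma^{m-1}\xi^m$, where
$m=2^{n-1}$.

\medskip\noindent\emph{The adversary.} For $j=0,\dots,k-1$, let $t$ be the first
coordinate of query number $j+1$. The two possible intervals $I_{j+1}$ are
disjoint. Choose $\sigma_j$ so that $t\notin I_{j+1}$, and answer according to
$F_{f_{j+1}}$. All later changes have compact support in $I_{j+1}$, so this answer
remains valid, for derivatives of every order.

After $k$ queries, both choices of $\sigma_k$ are consistent with all the answers.
They give $\xi=\xi_k\pm\lambda_{k+1}$. The last coordinates of the two zeros differ
by at least $2(\gamma/2)^{m-1}\lambda_{k+1}$. Since $H/6\ge\sqrt H$ and
$m-1\ge2^{n-2}$, for one of the two systems
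\begin{equation}\label{low}
|\hat x-x^*|\ge(H/6)^{m-1}\lambda_{k+1}\ge
\exp\bigl(2^{n-3}\ln H-12\cdot2^k\bigr).
\end{equation}
If the right side is at most $\varepsilon$, then
$96\cdot2^k\ge2^n\ln H+\ln(1/\varepsilon)$. This gives the lower bound.

Finally, let $k<n+\log_2\ln H-7$ and take $\hat x=x_k$. By \eqref{low}, for some
$F_f$ the only zero is at distance more than $1$ from $x_k$. If $h_k\le1/2$ held,
the Newton--Kantorovich theorem would give a zero within distance
$2B_k\eta_k\le1/H$, a contradiction. \qed

\subsection{Proof of Theorem \ref{th:quad}}

(a) \emph{The algorithm.} Put $c=2b/\bar h$, $p=2\lceil3/\varepsilon\rceil$ and
$D=(4pn^4L)^{2^{n+1}}$. Let $s$ be the least integer with $2^{2^s}\ge32(nD)^p$, and
let $\sigma=2^{-2^s}$. Then $s=O(n+\ln p+\ln\ln L)$, and these numbers are found by
repeated squaring.

On $Y=(\R^n)^{\otimes p}$ define the symmetric bilinear map
\[
Q_p(u_1\otimes\dots\otimes u_p,\ v_1\otimes\dots\otimes v_p)
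=Q(u_1,v_1)\otimes\dots\otimes Q(u_p,v_p).
\]
Starting from $M_0=0$, make $k=s+2$ steps of (U) for the equation
\begin{equation}\label{aux}
\Phi(M):=M-\sigma\sum_{i=1}^n\be_i^{\otimes p}-\tfrac1{64}c^{\otimes p}
-Q_p(M,M)=0 .
\end{equation}
If $|\Phi(M_k)|\le\sigma^2$, return the norm whose dual is
$f\mapsto\langle M_k,f^{\otimes p}\rangle^{1/p}$. Otherwise report that no norm has
$h\le\bar h$. A step costs $O(pn^{3p})$ operations, which gives the stated count.

\medskip\noindent\emph{A negative report is correct.} Suppose that some norm has
$h\le\bar h$. After rescaling, $\norm{c}\le1$ and $\norm{Q}\le1$. Apply
Theorem~\ref{th:norm} to $\{c,Q\}$ with tolerance $1/(2p)$. We get a norm with
equivalence constant $D$, in which $(\norm{c}')^p\le2$ and $(\norm{Q}')^p\le2$.

Give $Y$ the corresponding projective norm $\pi$, whose unit ball is the convex
hull of the tensor products of unit vectors. Then $|M|\le D^p\pi(M)$, and
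\[
\pi(\Phi(0))\le\sigma nD^p+\tfrac1{32}\le\tfrac1{16},\qquad\pi(\Phi'')\le4 .
\]
Lemma~\ref{lem:maj}, with $h=1/4$, gives
$|\Phi(M_k)|\le D^p2^{-2^k}=D^p\sigma^4\le\sigma^2$. So the report is not negative.

\medskip\noindent\emph{A returned norm is correct.} Let $\mathcal C$ be the cone of
finite sums of tensors $v^{\otimes p}$. We have
$Q_p(\mathcal C,\mathcal C)\subset\mathcal C$. For equation \eqref{aux}, the first
two identities in \eqref{rec} read
\[
R_{j+1}=E_jR_j+Q_p(S_j,S_j),\qquad \Delta_j=E_j+2Q_p(S_j,U_j\,\cdot\,).
\]
By induction, $M_j,R_j,S_j\in\mathcal C$, and $U_j,E_j,\Delta_j$ map $\mathcal C$
into itself. This needs no assumption on $b$ and $Q$. In particular,
$M_k=\sum_iv_i^{\otimes p}$ for some vectors $v_i$.

Let $|f|=1$. Since $p$ is even, $\sum f_i^p\ge n^{-p}>\sigma$. Pair \eqref{aux} with
$f^{\otimes p}$ and use $|\Phi(M_k)|\le\sigma^2$. We get
\begin{equation}\label{cert}
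\sum_i\langle f,v_i\rangle^p>\tfrac1{64}\langle f,c\rangle^p
+\sum_{i,j}\langle f,Q(v_i,v_j)\rangle^p\ge0 .
\end{equation}
Thus $f\mapsto(\sum_i\langle f,v_i\rangle^p)^{1/p}$ is a norm. It is dual to
\[
\norm{x}=\min\Bigl\{|\lambda|_q:\ x=\sum\lambda_iv_i\Bigr\},\qquad
\frac1p+\frac1q=1 .
\]
By \eqref{cert}, $\norm{c}\le64^{1/p}\le2^\varepsilon\le1+\varepsilon$. If
$x=\sum\lambda_iv_i$ and $y=\sum\mu_jv_j$, H\"older's inequality and \eqref{cert}
give
\[
|\langle f,Q(x,y)\rangle|\le|\lambda|_q\,|\mu|_q
\Bigl(\sum_i\langle f,v_i\rangle^p\Bigr)^{1/p}.
\]
Hence $\norm{Q}\le1$, and $h=\bar h\norm{c}\norm{Q}\le(1+\varepsilon)\bar h$.

\medskip
(b) By \cite{BT}, it is undecidable whether the set of all products of two given
rational $m\times m$ matrices $A_1,A_2$ is bounded. On $\R^2\oplus\R^m$ put
$b=(\bar h/2)\be_1$ and
\[
Q(\be_1,\be_1)=\be_2,\qquad Q(\be_i,v)=Q(v,\be_i)=A_iv\quad(i=1,2;\ v\in\R^m),
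\]
with all other products of basis vectors equal to zero.

If a norm has $h\le\bar h$, rescale it so that $\norm{\be_1}=1$. Then
$\norm{Q}\le1$ and $\norm{\be_2}\le1$, so $\norm{A_iv}\le\norm{v}$ and the products
are bounded. Conversely, let the products be bounded, and let $N(v)$ be the supremum
of $|Av|$ over all products $A$, including the identity. The norm
$|y_1|+|y_2|+N(v)$ has $\norm{\be_1}=1$ and $\norm{Q}\le1$, so $h\le\bar h$. \qed

\subsection{Proof of Corollary \ref{cor}}

Let $0<\tau\le L$ and $\lambda=\rho(\mathcal S)+\tau\le2L$. By \cite{RS} there is a
norm with $\norm{A}\le\lambda$ on $\mathcal S$. Run the proof of
Theorem~\ref{th:norm} for $\mathcal S/\lambda$, with $d=2$, tolerance $\tau/\lambda$
and Euclidean bound $2L/\lambda$. Then $T=\ln(4n^4L/\tau)$.

Only the inequalities \eqref{sys} with $r=1$ are needed. They are solved by sorting
the $a_i$ and shortening to $T$ every consecutive gap that exceeds $T$. This gives
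$\max z_i-\min z_i\le(n-1)T$. So $\norm{A}'\le\rho(\mathcal S)+2\tau$ on
$\mathcal S$. By \eqref{equiv}, the new and the Euclidean operator norms differ by a
factor of at most $\Gamma=n(4n^4L/\tau)^{n-1}$.

It follows that $\rho(\mathcal S')\le\rho(\mathcal S)+2\tau+\Gamma\theta$. For
$\theta>0$ take $\tau=L\bigl(\theta/(2L)\bigr)^{1/n}$, and then exchange the two
sets. This proves the first assertion. If $\rho(\mathcal S)=1$, then $L\ge1$ and we
may take $\tau=1/k$. A product of $k$ factors then has Euclidean norm at most
$\Gamma(1+2/k)^k\le e^2\Gamma$, which proves the second. \qed

\end{document}
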